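\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\LL}{\mathsf{L}}
\newcommand{\HH}{\mathsf{H}}
\DeclareMathOperator{\spr}{spr}

\title{Optimistic Policy Iteration for MDPs with Cyclic Transient State Structure: A Sharp Discount Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the version of Monte Carlo optimistic policy iteration (OPI) that updates the value of every state on each simulated trajectory. Lubars, Winnicki, Livesay and Srikant proved that it converges when all policies share one transition graph and the transient part of that graph is acyclic. We prove a convergence criterion that contains their theorem and requires neither hypothesis. For deterministic or sample-average step sizes, we also find exactly when no structure is needed: the algorithm converges on every finite MDP whose states are all reachable under every policy if and only if the discount factor is at most $1/2$. Above $1/2$ it can fail even when all policies share one graph.
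\end{abstract}

\section{Introduction}

Policy iteration solves a Markov Decision Process (MDP) by alternately evaluating a policy and replacing it with a greedy one \cite{BT,SB}. Exact evaluation is often too expensive. Optimistic policy iteration (OPI) therefore moves a running estimate a small step toward the simulated cost of the current policy, and then recomputes the greedy policy at once. Tsitsiklis \cite{Tsi} proved that this converges when all states are updated at the same rate.

A simulated trajectory provides a cost sample for every state it passes through, and it is natural to use all of these samples. The update rates then differ between states and change with the policy, so the argument of \cite{Tsi} no longer applies. Lubars, Winnicki, Livesay and Srikant \cite{LWLS} proved convergence of this algorithm under three assumptions: every state is reachable under every policy, all policies have the same transition graph, and the transient states carry no cycle. They asked whether the structural assumptions can be relaxed. We relax both, and we determine the discount factors for which they can be removed altogether.

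\subsection{Main Contributions and Related Work}

We analyze the algorithm of \cite{LWLS} without modification. Let $\alpha$ be the discount factor.

Theorem~\ref{thm:main} is a convergence criterion that is checked on one block of states at a time. Its central condition is
\[
\alpha\rho\,\bigl(1+\sqrt{1-\sigma}\bigr)<1,
\]
where $\rho\in[0,1]$ measures how long a trajectory can stay in the block and $\sigma\in[0,1]$ measures how evenly neighboring states are updated. The theorem of \cite{LWLS} consists of the two extreme cases: $\sigma=1$ for a recurrent class and $\rho=0$ for a transient state on no cycle. The criterion also gives convergence for every $\alpha<1$ when the common graph has disjoint transient cycles, and for $\alpha\le1/2$ with no condition on the graph.

Theorem~\ref{thm:counter} shows that $1/2$ is sharp. For every $\alpha>1/2$ there is an MDP that satisfies every assumption of \cite{LWLS} except acyclicity, and on which the algorithm fails to converge to the optimal value with positive probability. The same MDP works for all deterministic step sizes and for sample averages.

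Several earlier results concern the action-value form of the algorithm, known as Monte Carlo Exploring Starts (MCES). Wang, Yuan, Shao and Ross \cite{WYSR} proved convergence when optimal policies never revisit a state. Condition (a) of Theorem~\ref{thm:main} is their idea. Delattre and Fournier \cite{DF} proved convergence for $\alpha<1/2$, under weaker exploration assumptions than ours, and left $\alpha=1/2$ open. Our use of the one-sided bound $J^\mu\ge J^*$ follows them, and condition (c) refines their contraction estimate. They also gave a counterexample for $\alpha>1/2$, modeled on \cite[Example~5.12]{BT}, but it uses specially designed updates and they stress that it does not concern the first-visit algorithm. Oliviers and Vinnicombe proved convergence of initial-visit MCES when updates are uniform over the actions of each state \cite{OV1}. In \cite{OV2} they gave a mean-field counterexample to sample-average first-visit MCES, supported by simulations, whose start distribution depends on the current estimates. Our counterexample is for state values. It has a fixed start state and is proved for the stochastic algorithm itself.

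For state values, Chen \cite{Chen18} and Liu \cite{Liu} extended \cite{Tsi} to stochastic shortest path problems, and Winnicki and Srikant \cite{WS} obtained convergence with trajectory updates by adding lookahead to the improvement step. For the variant that updates only the initial state, Chen \cite{Chen26} gave a computer-assisted counterexample at $\alpha=0.95$ and sketched a sufficient condition for nearly uniform sampling. We compare with that condition in Section~\ref{sec:initial}. The main new tool here is Lemma~\ref{lem:residual}, which extends the Bellman residual bound of \cite{Tsi} to unequal, policy-dependent update rates.

\section{Definitions and Assumptions}

The MDP has a finite state space $S$, finite action sets $\A(i)$, transition probabilities $P_{ij}(u)$, deterministic costs $c(i,u)\ge0$, and discount factor $\alpha\in(0,1)$. A policy $\mu$ selects an action $\mu(i)\in\A(i)$ at each state, and $P_\mu$ is its transition matrix. Trajectories start from a fixed distribution $p$. Let $q_\mu(i)$ be the probability that a trajectory following $\mu$ ever visits $i$. Our only standing assumption is the following.

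\begin{assumption}\label{as:reach}
$\delta:=\min_{\mu,i}q_\mu(i)>0$.
\end{assumption}

Let $N(i)=\{j: P_{ij}(u)>0\text{ for some }u\in\A(i)\}$, and let $G$ be the directed graph with an edge from $i$ to each $j\in N(i)$. Cycles are always simple, and a self-loop counts as a cycle. For comparison, we record the other two assumptions of \cite{LWLS}.

\begin{assumption}\label{as:common}
For each $i$, the set $\{j:P_{ij}(u)>0\}$ does not depend on $u\in\A(i)$.
\end{assumption}

Under Assumption~\ref{as:common}, all policies have the same recurrent classes and the same set $\T$ of transient states.

\begin{assumption}\label{as:acyclic}
The subgraph $G(\T)$ induced by $\T$ has no cycle.
\end{assumption}

For $C\subseteq S$, we write $P^C_\mu$ for the submatrix of $P_\mu$ with rows and columns in $C$. The spectral radius is denoted by $\spr$, and the entrywise maximum of two matrices by $\vee$.

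\section{Reinforcement Learning Preliminaries}

We use the following standard facts \cite{BT}. Let $J^\mu(i)$ be the expected discounted cost of $\mu$ from state $i$, and let $J^*=\min_\mu J^\mu$. The Bellman operators are
\[
(T_\mu J)(i)=c(i,\mu(i))+\alpha(P_\mu J)(i),\qquad (TJ)(i)=\min_\mu\,(T_\mu J)(i).
\]
They satisfy $T_\mu J^\mu=J^\mu$ and $TJ^*=J^*$. A policy $\mu$ is \emph{greedy} for $J$ if $T_\mu J=TJ$. An action $u\in\A(i)$ is \emph{optimal} if $c(i,u)+\alpha\sum_jP_{ij}(u)J^*(j)=J^*(i)$. We fix a policy $\mu^*$ that uses only optimal actions, so that $J^{\mu^*}=J^*$.

\section{The Algorithm}

Set $J_0=0$. At iteration $t$, choose a policy $\mu_t$ that is greedy for $J_t$, breaking ties arbitrarily. Draw $X_0$ from $p$ and simulate a trajectory $X_0,X_1,\dots$ under $\mu_t$. Let $I_t(i)$ indicate that the trajectory visits $i$. If the first visit occurs at step $\tau$, put
\[
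\tilde J_t(i)=\sum_{k\ge\tau}\alpha^{k-\tau}c(X_k,\mu_t(X_k)),
\]
and put $\tilde J_t(i)=0$ if there is no visit. The update is
\begin{equation}\label{eq:alg}
J_{t+1}(i)=J_t(i)+\gamma_t(i)I_t(i)\bigl(\tilde J_t(i)-J_t(i)\bigr),
\end{equation}
with step sizes $\gamma_t(i)\in(0,1]$ determined by the past. All iterates lie between $0$ and $\max c/(1-\alpha)$.

Let $\F_t$ be the history up to and including the choice of $\mu_t$. By the strong Markov property, $\E[I_t(i)\tilde J_t(i)\mid\F_t]=q_{\mu_t}(i)J^{\mu_t}(i)$. Hence
\begin{equation}\label{eq:sa}
J_{t+1}(i)=J_t(i)+d_t(i)\bigl(J^{\mu_t}(i)-J_t(i)\bigr)+\zeta_t(i),\qquad d_t(i):=q_{\mu_t}(i)\gamma_t(i),
\end{equation}
where $\E[\zeta_t(i)\mid\F_t]=0$ and $|\zeta_t(i)|$ is at most a constant times $\gamma_t(i)$. We call $d_t(i)$ the \emph{update rate} of state $i$.

\section{Main Result}

Let $\beta:\{0,1,\dots\}\to(0,1]$ satisfy $\sum_n\beta(n)=\infty$ and $\sum_n\beta(n)^2<\infty$. We use the two step size rules of \cite{LWLS}.
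\begin{itemize}
\item \emph{Deterministic:} $\gamma_t(i)=\beta(t)$.
\item \emph{State-dependent:} $\gamma_t(i)=\beta(n_t(i))$, where $n_t(i)=\sum_{s<t}I_s(i)$ and $\beta$ is eventually nonincreasing. The choice $\beta(n)=1/(n+1)$ gives \emph{sample averages}.
\end{itemize}
We call every deterministic rule \emph{regular with exponent $r=0$}. A state-dependent rule is \emph{regular with exponent $r\in(1/2,1]$} if $n^r\beta(n)$ has a positive finite limit.

We attach three numbers to a nonempty set $C\subseteq S$. The first two are
\[
\rho(C)=\max_\mu\,\spr(P^C_\mu)\le1,\qquad \hat\rho(C)=\max_\mu\,\spr\bigl(P^C_\mu\vee P^C_{\mu^*}\bigr).
\]
The third compares the update rates of neighboring states. For regular step sizes and $i\in C$, let
\[
\Lambda(i)=\left\{\frac{q_\mu(j)}{q_\mu(i)}\left(\frac{q_\nu(i)}{q_\nu(j)}\right)^{r}:\ \mu,\nu\text{ policies},\ j\in\{i\}\cup(N(i)\cap C)\right\},
\]
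and define
\[
\sigma(C)=\min_{i\in C}\frac{\min\Lambda(i)}{\max\Lambda(i)}\in[\delta^{2+2r},1].
\]
Call $C$ a \emph{common recurrent class} if it is a recurrent class of every $P_\mu$. Each $q_\mu$ is constant on such a class, so $\sigma(C)=1$. For step sizes that are not regular, we set $\sigma(C)=1$ if $C$ is a common recurrent class and $\sigma(C)=0$ otherwise.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{as:reach} hold, and use either step size rule. Suppose that $S$ can be partitioned into an ordered list of blocks so that each block $C$ satisfies one of the following conditions, where $K$ is the union of the earlier blocks.
\begin{enumerate}[(a)]
\item $C=\{i\}$, and every optimal action at $i$ leads into $K$ with probability one.
\item $N(i)\subseteq K\cup C$ for all $i\in C$, and $\alpha\rho(C)\bigl(1+\sqrt{1-\sigma(C)}\bigr)<1$.
\item $N(i)\subseteq K\cup C$ for all $i\in C$, and $\alpha\hat\rho(C)<1$.
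\end{enumerate}
Then, almost surely, $J_t\to J^*$ and $\mu_t$ is optimal for all large $t$.
\end{theorem}

Condition (b) covers both blocks that are left quickly and blocks that are visited evenly. For example, with $\alpha=0.9$ and regular step sizes, its inequality holds if $\rho(C)\le5/9$ or if $\sigma(C)>80/81$. The following special cases require no computation of $\rho$, $\hat\rho$ or $\sigma$.

\begin{corollary}\label{cor:cases}
Under Assumption~\ref{as:reach}, the conclusion of Theorem~\ref{thm:main} holds in each of these cases.
\begin{enumerate}[(i)]
\item The step sizes are regular and $\alpha\bigl(1+\sqrt{1-\delta^{2+2r}}\bigr)<1$. This includes every $\alpha\le1/2$.
\item Assumption~\ref{as:common} holds and no two distinct cycles of $G(\T)$ share a state.
\item The transitions of the optimal actions form an acyclic graph on the states outside the common recurrent classes.
\end{enumerate}
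\end{corollary}

Cases (ii) and (iii) allow every $\alpha<1$ and both step size rules. Each strictly contains \cite[Theorem~1]{LWLS}, which requires Assumptions~\ref{as:reach}--\ref{as:acyclic}. Case (iii) is the counterpart of \cite{WYSR} for this algorithm. The next theorem limits how far case (i) can be improved.

\begin{theorem}\label{thm:counter}
Let $\delta\in(0,1)$ and $(1+\sqrt\delta)/2<\alpha<1$. There is an MDP with discount factor $\alpha$, at most two actions per state and costs in $\{0,1\}$ that satisfies Assumption~\ref{as:common}, has $\min_{\mu,i}q_\mu(i)=\delta$, and has the following property. If ties are broken by a fixed order of the actions, then
\[
\mathbb P\Bigl(\liminf_{t\to\infty}\|J_t-J^*\|_\infty>0\Bigr)>0
\]
for every deterministic step size rule and for sample averages.
\end{theorem}

Given $\alpha>1/2$, we may take $\delta<(2\alpha-1)^2$ in Theorem~\ref{thm:counter}. Together with Corollary~\ref{cor:cases}(i), this gives the exact threshold.

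\begin{corollary}\label{cor:sharp}
Use a deterministic step size rule or sample averages. The algorithm converges almost surely to $J^*$ on every MDP with discount factor $\alpha$ that satisfies Assumption~\ref{as:reach} if and only if $\alpha\le1/2$. The same is true if Assumption~\ref{as:common} is imposed as well.
\end{corollary}

\section{Proof of the Main Result}

The proof is an induction over the blocks, in the manner of \cite{LWLS,WYSR}. Since no policy costs less than $J^*$, the estimates are asymptotically at least $J^*$, and only an upper bound is needed. With equal update rates, Tsitsiklis obtains one by showing that the residual $TJ_t-J_t$ is asymptotically nonpositive. His argument does not survive unequal rates. Instead, we give $TJ_t$ and $J_t$ different weights, chosen so that the unknown target $J^{\mu_t}$ still cancels. This bounds the residual by a fraction $1-\sigma(C)$ of the remaining error, and condition (b) turns that bound into a contraction.

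Write $P_t=P_{\mu_t}$ and
\[
e_t=J_t-J^*,\qquad h_t=J^{\mu_t}-J^*,\qquad z_t=TJ_t-J^*,\qquad g_t=T_{\mu_t}J^*-J^*.
\]
These vectors are bounded. The vectors $h_t$ and $g_t$ are nonnegative and take finitely many values. The Bellman equations and the relation $T_{\mu_t}J_t=TJ_t\le T_{\mu^*}J_t$ give
\begin{equation}\label{eq:ids}
h_t=g_t+\alpha P_th_t,\qquad z_t=g_t+\alpha P_te_t\le\alpha P_{\mu^*}e_t.
\end{equation}

\subsection{Step sizes and noise}

The first two parts of the next lemma are essentially \cite[Lemma~4]{LWLS} and its proof.

\begin{lemma}\label{lem:steps}
Almost surely, for all states $i$ and $j$:
\begin{enumerate}[(1)]
\item $n_t(i)\big/\sum_{s<t}q_{\mu_s}(i)\to1$;
\item $\sum_td_t(i)=\infty$ and $\sum_t\gamma_t(i)^2<\infty$;
\item the series $\sum_t\zeta_t(j)$ and $\sum_tP_t(i,j)\zeta_t(j)$ converge;
\item if $i$ and $j$ lie in the same common recurrent class, then $d_t(i)=d_t(j)$ for all $t$.
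\end{enumerate}
\end{lemma}

\begin{proof}
The martingale $n_t(i)-\sum_{s<t}q_{\mu_s}(i)$ has bounded increments, so it is $o(t)$ almost surely, by Azuma's inequality and the Borel--Cantelli lemma. The sum is at least $\delta t$, which proves (1).

Part (2) is immediate for the deterministic rule. For the other rule, (1) gives $\lfloor\delta t/2\rfloor\le n_t(i)\le t$ for large $t$. Hence eventually $\beta(t)\le\gamma_t(i)\le\beta(\lfloor\delta t/2\rfloor)$. Each integer equals $\lfloor\delta t/2\rfloor$ for at most $2/\delta+1$ values of $t$, and (2) follows.

A martingale with square-integrable increments converges almost surely on the event that their conditional variances are summable \cite[Section~12.13]{Wil}. Since $P_t$ is $\F_t$-measurable, (3) follows from (2).

Finally, a trajectory almost surely visits all states of a recurrent class or none of them. Thus $n_t$ and $q_{\mu_t}$ are constant on a common recurrent class, which proves (4).
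\end{proof}

For the rest of this section, we fix a sample path on which Lemma~\ref{lem:steps} holds. We use a standard comparison principle.

\begin{lemma}\label{lem:compare}
Let $\eta_t\in[0,1]$ with $\sum_t\eta_t=\infty$, and let $\sum_t\epsilon_t$ be a convergent series. If real sequences satisfy $x_{t+1}\le(1-\eta_t)x_t+\eta_tb_t+\epsilon_t$ for all large $t$, then $\limsup x_t\le\limsup b_t$.
\end{lemma}

\begin{proof}
Let $R_t=\sum_{s\ge t}\epsilon_s$, which tends to zero, and let $x'_t=x_t+R_t$. Then $x'_{t+1}\le(1-\eta_t)x'_t+\eta_t(b_t+R_t)$. For any $b>\limsup b_t$, we eventually have $(x'_{t+1}-b)^+\le(1-\eta_t)(x'_t-b)^+$. Therefore $(x'_t-b)^+\to0$.
\end{proof}

By \eqref{eq:sa}, Lemma~\ref{lem:compare} applies to $e_t(i)$ and to $-e_t(i)$. Since $h_t\ge0$, it yields
\begin{equation}\label{eq:sandwich}
0\le\liminf e_t(i)\le\limsup e_t(i)\le\limsup h_t(i)\qquad\text{for all }i\in S.
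\end{equation}

Call a state $i$ \emph{settled} if $h_t(i)\to0$. In that case $h_t(i)=0$ for all large $t$, because $h_t$ takes finitely many values, and $e_t(i)\to0$ by \eqref{eq:sandwich}. Theorem~\ref{thm:main} thus amounts to the statement that every state is settled. We fix a block $C$, assume that all states of the (possibly empty) set $K$ are settled, and prove the same for $C$.

\subsection{Convergence for blocks of type (a)}

Let $C=\{i\}$. The action $\mu^*(i)$ leads into $K$, so $(P_{\mu^*}e_t)(i)\to0$. By \eqref{eq:ids} and \eqref{eq:sandwich},
\[
0\le g_t(i)\le\alpha(P_{\mu^*}e_t)(i)-\alpha(P_te_t)(i)\le o(1).
\]
Hence $g_t(i)=0$ for large $t$, which means that $\mu_t(i)$ is optimal and so leads into $K$. For large $t$ we then have $h_t(i)=\alpha(P_th_t)(i)=0$.

\subsection{Convergence for blocks of type (b)}

\begin{lemma}\label{lem:residual}
Suppose that all states of $K$ are settled, that $i\in C$, and that $N(i)\subseteq K\cup C$. Then
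\[
\limsup\,(TJ_t-J_t)(i)\le(1-\sigma(C))\limsup z_t(i).
\]
\end{lemma}

\begin{proof}
Note that $TJ_t-J_t=z_t-e_t$. Put $\bar z=\limsup z_t(i)$, which is nonnegative by \eqref{eq:ids} and \eqref{eq:sandwich}. If $\sigma(C)=0$, the claim follows from $\liminf e_t(i)\ge0$. Assume from now on that $\sigma(C)>0$, and fix $\sigma'\in(0,\sigma(C))$.

\emph{Step 1: comparing rates.} We claim that $d_t(j)/d_t(i)$ is bounded for each $j\in N(i)$, and that there are constants $0<\lambda_-\le1\le\lambda_+$ with $\lambda_-/\lambda_+\ge\sigma'$ such that, for large $t$,
\begin{equation}\label{eq:rates}
\lambda_-d_t(i)\le d_t(j)\le\lambda_+d_t(i)\qquad\text{for all }j\in N(i)\cap C.
\end{equation}
If $C$ is a common recurrent class, then $N(i)\subseteq C$, and Lemma~\ref{lem:steps}(4) lets us take $\lambda_\pm=1$. Otherwise the step sizes are regular, and Lemma~\ref{lem:steps}(1) gives, for every $j$,
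\[
\frac{d_t(j)}{d_t(i)}=(1+o(1))\,\frac{q_{\mu_t}(j)}{q_{\mu_t}(i)}\left(\frac{\sum_{s<t}q_{\mu_s}(i)}{\sum_{s<t}q_{\mu_s}(j)}\right)^{r}.
\]
The ratio of sums lies between the minimum and the maximum of $q_\nu(i)/q_\nu(j)$ over $\nu$. So the left side is bounded, and for $j\in N(i)\cap C$ its limit points lie in $[\min\Lambda(i),\max\Lambda(i)]$. This interval contains $1$, and a slight enlargement of it serves as $[\lambda_-,\lambda_+]$.

\emph{Step 2: a recursion for $z_t(i)$.} As in \cite{Tsi}, we start from $TJ_{t+1}\le T_{\mu_t}J_{t+1}=TJ_t+\alpha P_t(J_{t+1}-J_t)$. By \eqref{eq:sa},
\begin{equation}\label{eq:zstep}
z_{t+1}(i)\le z_t(i)+\alpha\sum_jP_t(i,j)d_t(j)\bigl(h_t(j)-e_t(j)\bigr)+\alpha(P_t\zeta_t)(i).
\end{equation}
We bound the terms in $h_t$ and in $e_t$ separately. For large $t$, the nonnegative vector $h_t$ vanishes on $K$. So \eqref{eq:rates} and \eqref{eq:ids} give
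\[
\alpha\sum_jP_t(i,j)d_t(j)h_t(j)\le\lambda_+d_t(i)\bigl(h_t(i)-g_t(i)\bigr).
\]
Next, for every $j\in N(i)$,
\[
\liminf\,\bigl(d_t(j)/d_t(i)-\lambda_-\bigr)e_t(j)\ge0.
\]
Indeed, the first factor is bounded. If $j\in K$, then $e_t(j)\to0$. If $j\in C$, the first factor is eventually nonnegative and $\liminf e_t(j)\ge0$. Using \eqref{eq:ids} again, we obtain
\[
\alpha\sum_jP_t(i,j)d_t(j)e_t(j)\ge d_t(i)\bigl[\lambda_-\bigl(z_t(i)-g_t(i)\bigr)-o(1)\bigr].
\]
Substitute both bounds into \eqref{eq:zstep} and drop the nonpositive term $-(\lambda_+-\lambda_-)d_t(i)g_t(i)$:
\begin{equation}\label{eq:zrec}
z_{t+1}(i)\le z_t(i)+d_t(i)\bigl[\lambda_+h_t(i)-\lambda_-z_t(i)+o(1)\bigr]+\alpha(P_t\zeta_t)(i).
\end{equation}

\emph{Step 3: cancelling the target.} Let $x_t=z_t(i)-\lambda_+e_t(i)$. By \eqref{eq:sa},
\[
e_{t+1}(i)=e_t(i)+d_t(i)\bigl(h_t(i)-e_t(i)\bigr)+\zeta_t(i).
\]
Subtracting $\lambda_+$ times this identity from \eqref{eq:zrec} removes $h_t(i)$ and leaves
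\[
x_{t+1}\le(1-d_t(i))x_t+d_t(i)\bigl[(1-\lambda_-)z_t(i)+o(1)\bigr]+\alpha(P_t\zeta_t)(i)-\lambda_+\zeta_t(i).
\]
Lemmas~\ref{lem:steps} and~\ref{lem:compare} give $\limsup x_t\le(1-\lambda_-)\bar z$. Since $\lambda_+(z_t(i)-e_t(i))=x_t+(\lambda_+-1)z_t(i)$, it follows that
\[
\limsup\,\bigl(z_t(i)-e_t(i)\bigr)\le\frac{\lambda_+-\lambda_-}{\lambda_+}\,\bar z\le(1-\sigma')\bar z.
\]
Letting $\sigma'\uparrow\sigma(C)$ completes the proof.
\end{proof}

The spectral radius enters through the usual weighted maximum norm of dynamic programming \cite{BT}. We include the short construction.

\begin{lemma}\label{lem:weights}
Let $B_\mu$ be nonnegative $C\times C$ matrices whose $i$th row depends only on $\mu(i)$. If $\spr(B_\mu)<a$ for all $\mu$, then there is a strictly positive vector $\xi$ with $B_\mu\xi\le a\xi$ for all $\mu$.
\end{lemma}

\begin{proof}
Let $\xi_\mu=\sum_{k\ge0}(B_\mu/a)^k\mathbf1$, and choose $\mu$ to maximize the sum of the entries of $\xi_\mu$. Suppose that changing the action at one state $i$ gives a policy $\nu$ with $(B_\nu\xi_\mu)(i)>(B_\mu\xi_\mu)(i)$. Then
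\[
\xi_\nu-\xi_\mu=\sum_{k\ge0}(B_\nu/a)^k\,(B_\nu-B_\mu)\xi_\mu/a
\]
is nonnegative and nonzero, a contradiction. Thus $B_\nu\xi_\mu\le B_\mu\xi_\mu=a(\xi_\mu-\mathbf1)$ for every $\nu$, and we take $\xi=\xi_\mu$.
\end{proof}

Now let $C$ satisfy (b), and write $\sigma=\sigma(C)$. Choose $a>\alpha\rho(C)$ with $a(1+\sqrt{1-\sigma})<1$. Lemma~\ref{lem:weights} gives $\xi>0$ with $\alpha P^C_\mu\xi\le a\xi$ for all $\mu$. Put $y_t=h_t-e_t$, which tends to zero on $K$, and define
\[
\bar h=\max_{i\in C}\,\limsup\frac{h_t(i)}{\xi(i)},\qquad \bar y=\max_{i\in C}\,\limsup\frac{y_t(i)^+}{\xi(i)}.
\]
By \eqref{eq:sandwich} and the inequality in \eqref{eq:ids}, we have $\limsup z_t(i)\le a\bar h\,\xi(i)$ for $i\in C$. The identities in \eqref{eq:ids} give
\[
h_t=z_t+\alpha P_ty_t,\qquad y_t=(z_t-e_t)+\alpha P_ty_t.
\]
Take upper limits on $C$, using Lemma~\ref{lem:residual} in the second identity:
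\[
\bar h\le a\bar h+a\bar y,\qquad \bar y\le(1-\sigma)a\bar h+a\bar y.
\]
Hence $(1-a)^2\bar h\le a(1-a)\bar y\le a^2(1-\sigma)\bar h$. Our choice of $a$ gives $a\sqrt{1-\sigma}<1-a$, so $\bar h=0$ and every state of $C$ is settled.

\subsection{Convergence for blocks of type (c)}

Choose $a$ with $\alpha\hat\rho(C)<a<1$. Lemma~\ref{lem:weights} gives $\xi>0$ with $\alpha(P^C_\mu\vee P^C_{\mu^*})\xi\le a\xi$ for all $\mu$. Define $\bar h$ as above with this $\xi$. By \eqref{eq:ids},
\[
h_t\le\alpha(P_{\mu^*}-P_t)e_t+\alpha P_th_t.
\]
On $K$, both $e_t$ and $h_t$ tend to zero. On $C$, both lie between $-o(1)$ and $\bar h\xi+o(1)$, by \eqref{eq:sandwich}. So for $i\in C$,
\[
h_t(i)\le\alpha\sum_{j\in C}\Bigl[\bigl(P_{\mu^*}(i,j)-P_t(i,j)\bigr)^++P_t(i,j)\Bigr]\bar h\,\xi(j)+o(1)\le a\bar h\,\xi(i)+o(1),
\]
because the bracket equals $\max\{P_{\mu^*}(i,j),P_t(i,j)\}$. Thus $\bar h\le a\bar h$, and $\bar h=0$. This completes the induction and proves Theorem~\ref{thm:main}.\qed

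\subsection{Proof of Corollary~\ref{cor:cases}}

For (i), the single block $S$ satisfies (b), since $\rho(S)=1$ and $\sigma(S)\ge\delta^{2+2r}$.

In the other two cases, list the common recurrent classes first. They satisfy (b) with $\sigma=1$. For (iii), list the remaining states one at a time, in reverse topological order for the transitions of the optimal actions. Each satisfies (a).

For (ii), list the strongly connected components of $G(\T)$ in reverse topological order. Every edge inside a component $C$ lies on a cycle, and two different edges out of one state lie on different cycles. So each state of $C$ has at most one successor in $C$. The row sums of $P^C_\mu\vee P^C_{\mu^*}$ are then at most $1$, and (c) holds.\qed

\section{A Counterexample}

We now prove Theorem~\ref{thm:counter}. The MDP has one costly hub and many free leaves. A policy that keeps returning to the hub produces long trajectories, which raise the estimates of almost all leaves. A policy that avoids the hub produces shorter trajectories, which correct only some of the leaves but always correct the hub. As a result, the leaves can continue to look as costly as the hub.

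Put $\kappa=\sqrt\delta$ and $A=\alpha/(1-\alpha)$. The hypothesis $\alpha>(1+\kappa)/2$ is equivalent to
\begin{equation}\label{eq:A}
(1-\kappa)A>1+\kappa.
\end{equation}
Let $M\ge\delta/(1-\delta)$ be a large integer, which will depend only on $\alpha$ and $\delta$. Throughout this section, the constants in $O(1/M)$ also depend only on $\alpha$ and $\delta$.

\subsection{The MDP}

The states are a hub $\star$, leaves $1,\dots,M$, and an absorbing state $0$. Every trajectory starts at $\star$. The cost is $1$ at $\star$ and $0$ elsewhere. Each state other than $0$ has two actions, $\LL$ and $\HH$. The next state is drawn with probabilities proportional to the following weights, whatever the current state:
\[
\begin{array}{c|ccc}
&\text{hub}&\text{each leaf}&\text{state }0\\\hline
\LL&1&\delta&1-\delta\\
\HH&M^2&1&1/M
\end{array}
\]
Assumption~\ref{as:common} holds, and $q_\mu(\star)=q_\mu(0)=1$. At every step, the odds of moving to a given leaf $k$ rather than to $0$ are at least $\delta/(1-\delta)$. Hence $q_\mu(k)\ge\delta$ for every policy.

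The comparison between the two actions is the same at all states, and ties are broken by a fixed order. So $\mu_t$ is always one of the two constant policies, which we also call $\LL$ and $\HH$. If a constant policy $\mu$ moves to $\star$ and to $0$ with probabilities $\pi_\star$ and $\pi_0$, then for $i\ne0$,
\[
J^\mu(i)=\mathbf1\{i=\star\}+\frac{\alpha\pi_\star}{1-\alpha(1-\pi_0)}.
\]
For every leaf $k$, this gives
\begin{equation}\label{eq:data}
\begin{aligned}
q_\LL(k)&=\delta,& J^\LL(k)&=O(1/M),& J^\LL(\star)&=1+O(1/M),\\
q_\HH(k)&=\tfrac{M}{M+1},& J^\HH(k)&=A+O(1/M),& J^\HH(\star)&=1+A+O(1/M).
\end{aligned}
\end{equation}
Let $\bar J_t=\frac1M\sum_{k=1}^MJ_t(k)$. The iterates lie in $[0,1+A]$, so for $i\ne0$,
\begin{equation}\label{eq:greedy}
(P_\LL J_t)(i)-(P_\HH J_t)(i)=\bar J_t-J_t(\star)+O(1/M).
\end{equation}
When the left side is positive, $\mu_t=\HH$.

Since $J^*(k)\le J^\LL(k)\le1/2$ for large $M$, it suffices to prove that, with positive probability, $\bar J_t\ge1$ for all large $t$.

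Consider the trajectory
\[
\star^M,\ 1,\ \star^M,\ 2,\ \dots,\ \star^M,\ M,\ \star^M,\ 0,\ 0,\ \dots,
\]
where $\star^M$ stands for $M$ consecutive visits to the hub. It has positive probability under every policy and visits every state. Because $\alpha^M=O(1/M)$, its first-visit costs are
\begin{equation}\label{eq:R}
R(\star)=1+A+O(1/M),\qquad R(k)=A+O(1/M).
\end{equation}
Let $E$ be the event that the first $t_0$ trajectories all equal this one. Then $E\in\F_{t_0}$ and $\mathbb P(E)>0$ for every $t_0$. We will choose $t_0$ after $M$.

\subsection{Step size $\gamma_t(i)=\beta(t)$}

Let $W_t=\bar J_t-\kappa J_t(\star)$. By \eqref{eq:A}, there are $w>1$ and $\varepsilon>0$, depending only on $\alpha$ and $\delta$, such that
\[
(1-\kappa)A-\kappa\ge w+2\varepsilon,\qquad \kappa(w-1)\ge2\varepsilon.
\]
Under a constant policy, all leaves have the same $q_\mu$ and $J^\mu$. Therefore \eqref{eq:sa} gives
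\[
W_{t+1}=(1-\beta(t))W_t+\beta(t)D_t+\zeta'_t,
\]
where $\zeta'_t$ is a martingale difference bounded by a constant times $\beta(t)$, and
\[
D_t=(1-q_{\mu_t}(1))\bar J_t+q_{\mu_t}(1)J^{\mu_t}(1)-\kappa J^{\mu_t}(\star).
\]
If $\mu_t=\HH$, then \eqref{eq:data} gives $D_t=(1-\kappa)A-\kappa+O(1/M)$. If $\mu_t=\LL$, then \eqref{eq:greedy} gives $J_t(\star)\ge\bar J_t-O(1/M)$. In that case $W_t\le(1-\kappa)\bar J_t+O(1/M)$, and
\[
D_t=(1-\kappa^2)\bar J_t-\kappa+O(1/M)\ge W_t+\kappa(W_t-1)-O(1/M).
\]
So for large $M$, under either policy,
\begin{equation}\label{eq:barrier}
W_t\ge w\quad\Longrightarrow\quad D_t\ge w+\varepsilon.
\end{equation}

On $E$, we have $J_{t_0}(i)=\bigl(1-\prod_{t<t_0}(1-\beta(t))\bigr)R(i)$ for $i\neq0$, and the product tends to zero as $t_0\to\infty$. By \eqref{eq:R}, $W_{t_0}\ge w+\varepsilon$ on $E$ when $M$ and then $t_0$ are large. Let $U_t=\sum_{s=t_0}^{t-1}\zeta'_s$. Since $\sum_t\beta(t)^2<\infty$, Doob's maximal inequality shows that, for large $t_0$,
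\[
\mathbb P\Bigl(\sup_{t\ge t_0}|U_t|\le\varepsilon/2\Bigm|E\Bigr)\ge\tfrac12.
\]
Suppose that this event and $E$ both occur. The sequence $V_t=W_t-U_t$ satisfies
\[
V_{t+1}=(1-\beta(t))V_t+\beta(t)(D_t-U_t),\qquad V_{t_0}\ge w+\varepsilon.
\]
If $V_t\ge w+\varepsilon/2$, then $W_t\ge w$. By \eqref{eq:barrier}, $D_t-U_t\ge w+\varepsilon/2$, and so $V_{t+1}\ge w+\varepsilon/2$. By induction, $\bar J_t\ge W_t\ge w>1$ for all $t\ge t_0$.

\subsection{Step size $\gamma_t(i)=1/(n_t(i)+1)$}

Here $n_t(i)J_t(i)=\sum_{s<t}I_s(i)\tilde J_s(i)$. For $t\ge t_0$, let
\[
f_t=\frac{t_0+\#\{s:t_0\le s<t,\ \mu_s=\HH\}}{t}.
\]
For each $i\neq0$, the martingales
\[
\sum_{s=t_0}^{t-1}\bigl(I_s(i)-q_{\mu_s}(i)\bigr)\qquad\text{and}\qquad\sum_{s=t_0}^{t-1}\bigl(I_s(i)\tilde J_s(i)-q_{\mu_s}(i)J^{\mu_s}(i)\bigr)
\]
have increments bounded by $1+A$. By Azuma's inequality, the conditional probability given $E$ that any of them exceeds $t/M$ in absolute value at some time $t\ge t_0$ is at most
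\[
4(M+1)\sum_{t\ge t_0}\exp\left(-\frac{t}{2M^2(1+A)^2}\right).
\]
This is below $1/2$ for large $t_0$. Suppose that $E$ occurs and no such deviation does. By \eqref{eq:data} and \eqref{eq:R}, for all $t\ge t_0$ and all leaves $k$,
\[
\frac{n_t(k)}t=f_t+\delta(1-f_t)+O(1/M),\qquad \frac{n_t(k)J_t(k)}t=Af_t+O(1/M).
\]
Likewise $J_t(\star)=1+Af_t+O(1/M)$, since $n_t(\star)=t$. As $f_t+\delta(1-f_t)\ge\delta$, for large $M$ we obtain
\begin{equation}\label{eq:urn}
\bar J_t=\frac{Af_t}{f_t+\delta(1-f_t)}+O(1/M),\qquad \bar J_t-J_t(\star)=\Phi(f_t)+O(1/M),
\end{equation}
where
\[
\Phi(f)=\frac{Af}{f+\delta(1-f)}-Af-1.
\]
At $f_-=\kappa/(1+\kappa)$, we have $\Phi(f_-)=A(1-\kappa)/(1+\kappa)-1$, which is positive by \eqref{eq:A}. Choose $f_+\in(f_-,1)$, depending only on $\alpha$ and $\delta$, so that $\Phi>0$ on $[f_-,f_+]$. For large $M$, \eqref{eq:greedy} and \eqref{eq:urn} show that $f_t\in[f_-,f_+]$ forces $\mu_t=\HH$, and hence $f_{t+1}\ge f_t$. If instead $f_t>f_+$, then $f_{t+1}\ge f_t-1/t_0\ge f_-$, provided that $t_0\ge1/(f_+-f_-)$.

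Since $f_{t_0}=1$, induction gives $f_t\ge f_-$ for all $t\ge t_0$. The fraction in \eqref{eq:urn} is increasing in $f_t$, so for large $M$,
\[
\bar J_t\ge\frac{A}{1+\kappa}-O(1/M)\ge\frac1{1-\kappa}-O(1/M)>1.
\]
This proves Theorem~\ref{thm:counter}.\qed

\section{Extensions}

The proof of Theorem~\ref{thm:main} uses the simulation only through \eqref{eq:sa}, Lemma~\ref{lem:steps} and the boundedness of the iterates. It therefore carries over to three related settings.

\subsection{Stochastic Shortest Path Problem}

Let $\alpha=1$, and add to $S$ a cost-free absorbing state $0$ with $J_t(0)=0$. The corresponding result in \cite{LWLS} requires the graph on $S$ to be acyclic.

\begin{theorem}
If state $0$ is reached almost surely from every state under every policy, then Theorem~\ref{thm:main} holds with $\alpha=1$, where $0$ is included in every set $K$.
\end{theorem}

\begin{proof}
The Bellman equations remain valid under this hypothesis \cite{BT}, and state $0$ is settled. Absorption times have geometric tails, so the conditional second moments of $\tilde J_t(i)$ are uniformly bounded. Parts (1) and (2) of Lemma~\ref{lem:steps} are unaffected, and part (4) is vacuous on $S$. It remains to prove part (3) and to bound the iterates.

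With $\eta_t=\gamma_t(i)I_t(i)$, write \eqref{eq:alg} as
\[
J_{t+1}(i)=(1-\eta_t)J_t(i)+\eta_tJ^{\mu_t}(i)+\eta_t\bigl(\tilde J_t(i)-J^{\mu_t}(i)\bigr).
\]
Both the last term and $\eta_t-d_t(i)$ are martingale differences with almost surely summable conditional variances, so their series converge. In particular, $\sum_t\eta_t=\infty$. Lemma~\ref{lem:compare}, applied to $\pm J_t(i)$, shows that $J_t$ is almost surely bounded. The conditional variance of $\zeta_t(i)$ is at most a constant times $\gamma_t(i)^2(1+J_t(i)^2)$, so Lemma~\ref{lem:steps}(3) follows as before. The remaining arguments are pathwise and do not use $\alpha<1$.
\end{proof}

\subsection{Updating Only the Initial State}\label{sec:initial}

Return to $\alpha<1$, and let $I_t(i)$ indicate that the trajectory \emph{starts} at $i$. Assume that $\theta:=\min_ip(i)/\max_ip(i)>0$.

\begin{theorem}
With regular step sizes, this variant converges almost surely to $J^*$ whenever $\alpha\bigl(1+\sqrt{1-\theta^{1-r}}\bigr)<1$.
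\end{theorem}

\begin{proof}
Equation \eqref{eq:sa} and parts (1)--(3) of Lemma~\ref{lem:steps} hold with $p(i)$ in place of $q_\mu(i)$. The elements of $\Lambda(i)$ become $(p(j)/p(i))^{1-r}$, so $\sigma(S)\ge\theta^{1-r}$. Apply the argument for type (b) to the single block $S$, always using the regular case in Step~1 of Lemma~\ref{lem:residual}.
\end{proof}

The cases $\theta=1$ and $r=1$, in which every $\alpha<1$ is allowed, go back to \cite{Tsi}. For $r=0$, Chen \cite{Chen26} sketches an argument that $\alpha<\theta$ suffices. Our range of $\alpha$ is larger exactly when $\theta<(\sqrt5-1)/2$. For $\theta$ between this value and $1$, we do not recover the sketched condition. That sketch relies on a two-sided bound for $TJ_t-J_t$, whereas \eqref{eq:zstep} controls only one side.

\subsection{Action Values}

Consider first-visit MCES with a fixed start distribution $p$ that is positive on all state-action pairs. It is an instance of \eqref{eq:alg} on an auxiliary MDP. The states of that MDP are the pairs $(i,u)$, with cost $c(i,u)$. Its actions are the policies $\pi$ of the original MDP, and $\pi$ moves $(i,u)$ to $(j,\pi(j))$ with probability $P_{ij}(u)$. Its optimal value function is the optimal action-value function $Q^*$.

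If $\pi(j)$ minimizes $Q(j,\cdot)$ for each $j$, then choosing $\pi$ at every pair is greedy for $Q$ in the auxiliary MDP. Assumption~\ref{as:reach} holds with $\delta\ge\min p$. By Corollary~\ref{cor:cases}(i), sample-average MCES converges almost surely to $Q^*$ whenever
\[
\alpha\Bigl(1+\sqrt{1-(\min p)^4}\Bigr)<1.
\]
Thus, under exploring starts, the range $\alpha<1/2$ of \cite{DF} extends to its endpoint and somewhat beyond. We do not claim that Theorem~\ref{thm:counter} transfers to MCES.

\section{Conclusions}

We extended the convergence theorem of \cite{LWLS} to MDPs with transient cycles and policy-dependent graphs. For deterministic and sample-average step sizes, reachability alone guarantees convergence exactly when $\alpha\le1/2$. If all visit probabilities are at least $\delta$, the critical discount factor lies between
\[
\frac1{1+\sqrt{1-\delta^{2+2r}}}\qquad\text{and}\qquad\frac{1+\sqrt\delta}2,
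\]
where $r=0$ for deterministic step sizes and $r=1$ for sample averages. Both bounds tend to $1/2$ as $\delta\to0$ and to $1$ as $\delta\to1$. The exact value for intermediate $\delta$ remains open, as does the sharp threshold for the action-value algorithm.

\end{document}
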